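\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[title]{appendix}
\usepackage[scale=0.7]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\logit}{logit}
\newcommand{\St}{\tilde S}
\newcommand{\cv}{\mathsf v}
\newcommand{\cf}{\mathsf f}
\newcommand{\cd}{\mathsf d}
\newcommand{\cc}{\mathsf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bz}{\mathbf z}
\title{Semantic Rate-Distortion Theory for Whole-Message Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao et al.\ proposed to measure semantic distortion by a divergence between the sender's and the receiver's posteriors of the meaning, and they analyzed a letter-by-letter version of this criterion. We treat the posteriors of the entire semantic sequence. For a finite memoryless source with a strictly positive joint distribution, and a receiver whose output alphabet may be chosen freely, we determine the minimum rate under a symbolic constraint and constraints on the R\'enyi divergence of the sender's posterior from the receiver's, at any finite set of orders in $(0,\infty]$. We obtain single-letter formulas for variable-length codes with common randomness, for randomized fixed-length codes, and for deterministic codes. At order one, all three reduce to the information bottleneck. In general they differ, so private randomness at the encoder can strictly lower the rate. The optimal encoders we construct send a misleading message with vanishing probability, which changes the receiver's exact posterior on the exponential scale. For the doubly symmetric binary source we give closed forms at order infinity, and we show that the letter-by-letter formula can err in either direction.
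\end{abstract}

\section{Introduction}

\hspace{1em} A semantic communication system is judged by what the receiver comes to believe about the meaning of a message. When the observation is ambiguous, this belief is a probability distribution. Zhao, Ma, Li, Yuan, Ye, and Zhou \cite{Zhao} based a rate-distortion theory on this view. A meaning $S^n$ is observed through $X^n$, the receiver obtains $Y^n$, and the goal is to keep $p_{S^n|Y^n}$ close to $p_{S^n|X^n}$. Their formal criterion compares $p_{S_i|X_i}$ with $p_{S_i|Y_i}$ one position at a time, and it leads them to the function
\begin{equation}\label{RI}
R^I(D_p,D_o)=\min\{I(X;Y):\ Ed_p(p_{S|X},p_{S|Y})\le D_p,\ Ed_o(X,Y)\le D_o\}.
\end{equation}

The goal itself asks for more. A task may depend on the meaning of the whole message, and the receiver's posterior is in general not a product of its marginals. The whole-message problem also lies outside Shannon's theory. The receiver's posterior is fixed by Bayes' rule, so the distortion suffered by one source word depends on how every other source word is encoded.

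Several neighboring problems are understood. For the Kullback--Leibler (KL) divergence, the expected whole-message distortion is $I(S^n;X^n|Y^n)$, and the chain rule gives the information bottleneck \cite{WW,TPB,CW}. Kramer and Savari \cite{KS} study the communication of distributions when the reproduction need not be a posterior. Le Treust and Tomala \cite{LT} control the letterwise posteriors induced by block codes, and Akyol \cite{Akyol} studies posterior design in a Gaussian semantic model. Bottleneck functionals based on other divergences are examined in \cite{AC}. In rate-distortion-perception theory \cite{BM} the constraint concerns the law of the reconstruction, and private randomness at the encoder does not help at rates below the source entropy \cite{HWG}. To our knowledge, no coding theorem for the R\'enyi divergence between the two whole-message posteriors was known at any order other than one.

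In this paper we prove such a theorem at every order $\alpha\in(0,\infty]$. The source is finite and memoryless with a strictly positive joint distribution, the sender's posterior is the first argument of the divergence, and the receiver's output alphabet is unrestricted. The contributions are as follows.
\begin{itemize}
\item We characterize the minimum rate, under finitely many orders at once and a symbolic constraint, for three classes of codes. The first has the rate criterion and the randomness allowed in \cite{Zhao}. The others are randomized and deterministic fixed-length codes. The converse holds at every blocklength.
\item For the first class, the answer is \eqref{RI} with one change: the receiver's belief is formed through a second channel, which is optimized separately and costs no rate. The encoder implements it by sending a decoy message with vanishing probability.
\item The three classes have different limits, already for the doubly symmetric binary source. In particular, deterministic encoders can be strictly suboptimal. For fixed-length codes, \eqref{RI} is neither an upper nor a lower bound in general.
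\end{itemize}

Section \ref{sec:form} formulates the problem. Section \ref{sec:main} states the coding theorems, and Section \ref{sec:bin} evaluates them in the binary case. Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

\hspace{1em} Throughout the paper, the pairs $(S_i,X_i)$ are i.i.d.\ on a finite set $\mathcal S\times\mathcal X$, and $p_{S,X}(s,x)>0$ for all $(s,x)$. We write $p=p_X$ and $K_x(s)=K(s|x)=p_{S|X}(s|x)$. The sender's posterior is $K^n_{x^n}=\prod_iK_{x_i}$. A symbolic distortion measure $d_o:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is given, with $\hat{\mathcal X}$ finite. Logarithms are natural, and $[a]^+=\max\{a,0\}$.

\begin{definition} Semantic Code: A code of length $n$ consists of a message $W=f(X^n,C_1)$ in a countable set $\mathcal W$, an output $Y=g(W,C_2)$ in a finite set chosen with the code, and a reconstruction $\hat X^n$ that is a function of $Y$. The pair $(C_1,C_2)$ is independent of $(S^n,X^n)$. We consider three classes.
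\begin{itemize}
\item Class $\cv$ (variable length): $(C_1,C_2)$ is arbitrary, and the rate is $H(W)/n$.
\item Class $\cf$ (fixed length): $(C_1,C_2)$ is arbitrary, and the rate is $(\log|\mathcal W|)/n$.
\item Class $\cd$ (deterministic): $C_1$ and $C_2$ are constants, and the rate is $(\log|\mathcal W|)/n$.
\end{itemize}
\end{definition}

The receiver's belief is the exact conditional law $p_{S^n|Y}$ induced by the code. As in \cite{Zhao}, it is conditioned on the output, which need not disclose $C_2$. Unlike \cite{Zhao}, we let the output contain more than the reconstructed symbols.

\subsection{Which Divergence Suits a Whole Message?}

\hspace{1em} Total variation is the first candidate, but it allows no compression beyond discarding messages. Let $T=K_X$ be the sender's one-letter posterior, viewed as a random variable. The following fact is proved in Appendix \ref{app:prop}.

\begin{proposition}\label{prop:tv} Total Variation: For $0\le D\le1$, the least asymptotic rate of class $\cv$ codes with $\limsup_n Ed_{\rm TV}(p_{S^n|X^n},p_{S^n|Y})\le D$ is $(1-D)H(T)$.
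\end{proposition}

A useful measure should therefore grow with the length of the message. For a distribution $P$ and a positive vector $Q$, not necessarily normalized, the R\'enyi divergence \cite{EH} is
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_sP(s)^\alpha Q(s)^{1-\alpha},
\]
with $D_1(P\|Q)=\sum_sP(s)\log\frac{P(s)}{Q(s)}$ and $D_\infty(P\|Q)=\max_s\log\frac{P(s)}{Q(s)}$. The orders $1/2$, $1$ and $2$ correspond to the Hellinger, KL and $\chi^2$ divergences. The bound $D_\infty\le nD$ says that the receiver underestimates no interpretation by more than a factor $e^{nD}$. The family is also canonical. On pairs with bounded likelihood ratios, every finite divergence that is additive under products and obeys data processing is a mixture of R\'enyi divergences in the two directions \cite{MPST}.

We use the Gibbs variational formula in the form
\begin{equation}\label{var}
D_\alpha(P\|Q)=\opt_V\Big\{b_\alpha D_1(V\|P)+\sum_sV(s)\log\frac{P(s)}{Q(s)}\Big\},\qquad b_\alpha=\frac1{1-\alpha},\quad b_\infty=0.
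\end{equation}
Here and below, $\opt$ means minimum for $\alpha<1$ and maximum for $\alpha>1$. For $\alpha=1$ it means that we set $V=P$ and omit the first term.

\subsection{Mathematical Formulation}

\hspace{1em} Fix a finite set $\mathcal A\subset(0,\infty]$ of orders, nonnegative levels $D_p=(D_{p,\alpha})_{\alpha\in\mathcal A}$, and $D_o\ge E\min_{\hat x}d_o(X,\hat x)$.

\begin{definition} Operational Function: For $\cc\in\{\cv,\cf,\cd\}$, $R^O_\cc(D_p,D_o)$ is the infimum of the upper limits of the rates of sequences of class $\cc$ codes satisfying
\[
\limsup_n\frac1nED_\alpha(p_{S^n|X^n}\|p_{S^n|Y})\le D_{p,\alpha}\quad(\alpha\in\mathcal A),\qquad
\limsup_n\frac1n\sum_{i=1}^nEd_o(X_i,\hat X_i)\le D_o.
\]
\end{definition}

The single-letter answer involves three random variables besides $X$. A finite variable $U$ plays the role of the codeword. A variable $\St\in\mathcal S$ describes a possibly atypical meaning. A variable $Z\in\mathcal X$ describes the source words through which the receiver explains that meaning. For $0\le r<\log|\mathcal X|$, put
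\begin{align*}
\ell&=E[-\log p_{S,X}(\St,Z)]-H(Z|U,X,\St),\\
m_1&=H(Z|U,X,\St)-[r-I(U;Z)]^+,\\
m_2&=H(Z|U,X)-[r-I(U;Z)]^+.
\end{align*}
Given $P_{UX\St}$, define the following minima over the kernel $P_{Z|UX\St}$:
\begin{align*}
\Lambda^\cv&=\min\{\ell-I(U;Z)\},\\
\Lambda^\cf&=\min\{\ell-\min(r,I(U;Z))\},\\
\Lambda^\cd&=\begin{cases}
\min\{\ell-\min(r,I(U;Z))+\frac\alpha{1-\alpha}[-m_1]^+:\ m_2\ge0\},&\alpha<1,\\
\min\{\ell-\min(r,I(U;Z)):\ m_1\ge0\},&\alpha\ge1.
\end{cases}
\end{align*}
Finally, let
\begin{equation}\label{Delta}
\Delta^\cc_\alpha(U,r)=\opt_{P_{\St|UX}}\Big\{b_\alpha ED_1(P_{\St|UX}\|K_X)+E\log K(\St|X)+\Lambda^\cc(P_{UX\St})\Big\}.
\end{equation}
For $\alpha=1$ this means $P_{\St|UX}=K$. The formula makes sense for any law $P_{UX}$, and $\Delta^\cv_\alpha$ does not depend on $r$.

\begin{definition} Information Function: Let $R_{\cc,\epsilon}$ be the infimum of all $r<H(X)$ for which there are a finite $U$, jointly distributed with $X\sim p$, and a map $\hat x$ such that
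\[
I(X;U)\le r,\qquad Ed_o(X,\hat x(U))\le D_o+\epsilon,\qquad \Delta^\cc_\alpha(U,r)\le D_{p,\alpha}+\epsilon\quad(\alpha\in\mathcal A).
\]
If there is no such $r$, let $R_{\cc,\epsilon}=H(X)$. Define $R^*_\cc(D_p,D_o)=\lim_{\epsilon\downarrow0}R_{\cc,\epsilon}$.
\end{definition}

\section{Semantic Rate-Distortion Theory for Whole Messages}\label{sec:main}

\hspace{1em} We begin with two properties of \eqref{Delta}, proved in Appendix \ref{app:prop}.

\begin{proposition}\label{prop:basic} Continuity and Merging:
\begin{itemize}
\item[(a)] For a fixed alphabet of $U$ and $r<\log|\mathcal X|$, $\Lambda^\cc$ is continuous in $(P_{UX\St},r)$ and $\Delta^\cc_\alpha$ is continuous in $(P_{UX},r)$.
\item[(b)] Let $\bar U$ be a function of $U$, let $\iota=I(X;U|\bar U)$, and let $r\ge I(X;U)$. Then $\Delta^\cc_\alpha(\bar U,r-\iota)\le\Delta^\cc_\alpha(U,r)+\iota$ for every class and every order.
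\end{itemize}
\end{proposition}

\textbf{Remark:} Divide the simplex on $\mathcal X$ into convex cells on which entropy varies by at most $\epsilon$. Merge the letters of $U$ that have the same reconstruction and whose posteriors lie in the same cell. Then $\iota\le\epsilon$. Hence, at a cost of $\epsilon$ in semantic distortion, the alphabet of $U$ can be bounded in terms of $\epsilon$, $|\mathcal X|$ and $|\hat{\mathcal X}|$ alone.

Our first theorem shows that the information function is achievable.

\begin{theorem}\label{thm:ach}
For a finite memoryless source with $p_{S,X}>0$ and each $\cc\in\{\cv,\cf,\cd\}$,
\[
R^O_\cc(D_p,D_o)\le R^*_\cc(D_p,D_o).
\]
In class $\cf$ it suffices to use $Y=W$ and private randomness at the encoder.
\end{theorem}

The proof is in Appendix \ref{app:ach}. With probability at least $1-1/n$, the randomized encoder behaves like an ordinary quantizer. Otherwise it sends a decoy, which may have any joint type with the observation. Decoys are too rare to affect the symbolic distortion. However, the receiver must allow for them, and this raises the posterior probabilities of atypical meanings exponentially. The deterministic encoder freezes these random choices. The quantities $m_1$ and $m_2$ are then the exponents of the numbers of available decoys, which we count in the manner of type-class enumeration \cite{Merhav}.

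The converse uses one auxiliary variable for all orders.

\begin{theorem}\label{thm:conv}
For a finite memoryless source with $p_{S,X}>0$, consider a class $\cc$ code of any length $n$ and rate $R_n<H(X)$. There are $U$, $\hat x$ and $r$, with $I(X;U)\le r\le R_n$, such that $Ed_o(X,\hat x(U))=\frac1n\sum_iEd_o(X_i,\hat X_i)$ and
\[
\Delta^\cc_\alpha(U,r)\le\frac1nED_\alpha(p_{S^n|X^n}\|p_{S^n|Y})\qquad\text{for every }\alpha\in(0,\infty].
\]
Consequently, $R^O_\cc(D_p,D_o)=R^*_\cc(D_p,D_o)$ for all three classes.
\end{theorem}

The proof, in Appendix \ref{app:conv}, draws a second source word from the receiver's posterior given an atypical meaning. It is a change-of-measure argument in the spirit of \cite{KW,TW}. The delicate case is $\alpha<1$, where the optimizer in \eqref{var} may depend on the entire source word. The error that this causes in the chain rule is paid for by the relative entropy term in \eqref{var}.

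For the two randomized classes, the answer has a second form that is close to \eqref{RI}. Assume that $P_U>0$. For $0\le\theta\le1$ and a strictly positive channel $\kappa$ from $\mathcal X$ to the alphabet of $U$, define
\[
Q^{\theta,\kappa}_u(s)=\sum_xp_{S,X}(s,x)\Big(\frac{\kappa(u|x)}{P_U(u)}\Big)^\theta,\qquad
G_{\alpha,\theta}(U)=\inf_\kappa ED_\alpha\big(p_{S|X}\,\|\,Q^{\theta,\kappa}_U\big).
\]
The expectation is under $P_{UX}$, and $Q_u^{\theta,\kappa}$ need not be normalized. The next theorem is proved in Appendix \ref{app:dual}.

\begin{theorem}\label{thm:dual}
For a finite source with $p_{S,X}>0$ and every $\alpha\in(0,\infty]$,
\[
\Delta^\cv_\alpha(U,r)=G_{\alpha,1}(U),\qquad
\Delta^\cf_\alpha(U,r)=\sup_{0\le\theta\le1}\{G_{\alpha,\theta}(U)-(1-\theta)r\}.
\]
\end{theorem}

\textbf{Remark:} The choice $\theta=1$ and $\kappa\to P_{U|X}$ gives $Q_u=p_{S|u}$, which is the belief used in \eqref{RI}. The freedom in $\kappa$ is the gain from decoys, and the supremum over $\theta$ is the price of a fixed length. For $\theta=1$ the total mass of $Q_U$ has mean one, so Jensen's inequality gives
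\begin{equation}\label{aug}
\Delta^\cv_\alpha(U,r)\ge\sum_uP_U(u)\inf_{Q}E[D_\alpha(K_X\|Q)\,|\,U=u],
\end{equation}
where $Q$ ranges over distributions. The right side is the conditional Augustin--Csisz\'ar information \cite{Cs}.

\textbf{Remark:} Expanding the entropies gives
\begin{equation}\label{Xi}
\begin{split}
\ell-I(U;Z)&=H(\St|U)+\Xi,\\
\Xi&=D_1(P_Z\|p)+ED_1(P_{\St|UZ}\|K_Z)+I(Z;X|U,\St)\ge0.
\end{split}
\end{equation}
At $\alpha=1$, take $r=I(X;U)$ and draw $Z$ from $P_{X|U\St}$. Then $\Xi=0$, $I(U;Z)=r$ and $m_1\ge0$. All three classes thus give the distortion $I(X;S|U)$ of the information bottleneck.

\section{The Binary Case}\label{sec:bin}

\hspace{1em} We now take the source considered in \cite{Zhao}. Let $X$ be a uniform bit, let $K$ be the binary symmetric channel with crossover probability $q\in(0,1/2)$, and let $d_o$ be the Hamming distortion. Let $h$ be the binary entropy function, $\bar a=1-a$, and $a*b=a\bar b+\bar ab$. Fix
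\[
R=\log2-h(\delta),\qquad 0<\delta<1/2.
\]
For a single order $\alpha$, let $D^\cc_\alpha(D_o)=\inf\{D_p:R^O_\cc(D_p,D_o)\le R\}$. The symbolic constraint can be met at rate $R$ exactly when $D_o\ge\delta$. Both theorems of this section are proved in Appendix \ref{app:bin}.

\begin{theorem}\label{thm:inf}
For this binary source and every $D_o\ge\delta$,
\[
D^\cv_\infty(D_o)=\begin{cases}\delta\log(\bar q/q),&\delta\le q,\\ h(\delta)+\log\bar q,&\delta\ge q,\end{cases}
\]
and
\[
D^\cf_\infty(D_o)=D^\cd_\infty(D_o)=2h(\delta)-H(\bar\delta-t,\,t,\,t,\,\delta-t)+2t\log(\bar q/q),
\]
where $t$ is the root in $(0,\delta)$ of $q^2(\bar\delta-t)(\delta-t)=\bar q^{\,2}t^2$.
\end{theorem}

To compare the classes at all orders, we take $D_o=\delta$, so that the code must also be optimal for the symbols. Let $d_\alpha(a\|b)$ be the R\'enyi divergence between Bernoulli laws, and put
\[
\varphi_\alpha(\tau)=\bar\delta\,d_\alpha(q\|\tau)+\delta\,d_\alpha(\bar q\|\tau),\qquad \tau_0=\delta*q.
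\]
Let $\tau_\alpha$ be the minimizer of $\varphi_\alpha$. At this operating point, formula \eqref{RI} with $d_p=D_\alpha$ gives the semantic distortion $D^I_\alpha=\varphi_\alpha(\tau_0)$.

\begin{theorem}\label{thm:bin}
For this binary source with $D_o=\delta$, the following hold.
\begin{itemize}
\item[(a)] $D^\cv_\alpha=\varphi_\alpha(\tau_\alpha)$ for all $\alpha\in(0,\infty]$. This equals $D^I_\alpha$ for $\alpha\in\{1/2,1\}$ and is strictly smaller otherwise.
\item[(b)] If $\alpha<1/2$ or $\alpha>1$, then $D^\cf_\alpha>D^I_\alpha$.
\item[(c)] If $1/2\le\alpha<1$, then $D^\cf_\alpha=D^\cv_\alpha$, and
\[
D^\cd_\alpha>D^\cf_\alpha\quad\Longleftrightarrow\quad h(\tau_\alpha)>h(\delta)+h(q).
\]
For fixed $\delta$ and $\alpha\in(1/2,1)$, these inequalities hold for all sufficiently small $q$.
\end{itemize}
\end{theorem}

For example, take $q=\delta=0.1$ and $\alpha=\infty$. Variable-length codes attain a distortion of about $0.220$ nats per letter, formula \eqref{RI} gives $0.245$, and fixed-length codes attain $0.264$. Part (c) shows a different effect. When the meaning nearly determines the observation, a deterministic encoder has too few source words to spend as decoys, and a private coin at the encoder strictly improves the limit.

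\section{Conclusion}\label{sec:con}

\hspace{1em} For finite memoryless sources with a strictly positive joint distribution and a free output alphabet, we determined the rate needed to keep the R\'enyi divergence of the sender's whole-message posterior from the receiver's below prescribed levels. The information bottleneck is the case of order one. At other orders, the limit can depend on rare encoder behavior, on whether the length is fixed, and on whether the encoder may randomize.

Since $D_\alpha(Q\|P)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(P\|Q)$ for distributions and $0<\alpha<1$, the results also cover the reversed divergences of order below one. They do not cover reversed divergences of order at least one, prescribed output alphabets, or sources with memory.

\begin{appendices}

\section{Proofs of Propositions \ref{prop:tv} and \ref{prop:basic}}\label{app:prop}

\textbf{Proof of Proposition \ref{prop:tv}:} For achievability, send $T^n$ with probability $1-D$ and a fixed symbol otherwise.

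For the converse, fix $\eta>0$ and a distribution $Q$ on $\mathcal S^n$. Call a value of $T^n$ close if its product posterior $P$ satisfies $\sum\min(P,Q)\ge\eta$. Suppose that $k$ close values, with posteriors $P_1,\dots,P_k$, have pairwise Hamming distances at least $j$. Then $\sum\min(P_a,P_{a'})\le\sum\sqrt{P_aP_{a'}}\le\beta^j$ for $a\ne a'$, where $\beta<1$ depends only on $K$. Pointwise,
\[
\sum_a\min(P_a,Q)\le Q+\sum_{a<a'}\min(P_a,P_{a'}).
\]
Hence $k\eta\le1+k^2\beta^j$. This is false for $k=\lceil3/\eta\rceil$ and a large constant $j$. The close values are therefore covered by fewer than $k$ Hamming balls of radius $j$, so their number is polynomial in $n$.

Let $\mathcal E$ be the event that $T^n$ is close for $Q=p_{S^n|Y}$. The distortion constraint gives $P(\mathcal E)\ge1-D-\eta-o(1)$. Moreover,
\[
H(T^n|Y)\le O(\log n)+E[-1_{\mathcal E^c}\log p_{T^n}(T^n)]\le P(\mathcal E^c)\,nH(T)+O(\sqrt n).
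\]
Thus $H(W)\ge I(T^n;Y)\ge P(\mathcal E)\,nH(T)-o(n)$. Let $\eta\to0$. \hfill$\square$

\medskip
The following identities are used repeatedly:
\begin{align}
m_1&=\min\{H(Z|U,X,\St),\ H(Z)-I(Z;X,\St|U)-r\},\label{m1}\\
m_2&=\min\{H(Z|U,X),\ H(Z)-I(Z;X|U)-r\},\label{m2}\\
\ell-\min(r,I(U;Z))&=E[-\log p_{S,X}(\St,Z)]-r-m_1.\label{lm}
\end{align}

\textbf{Proof of Proposition \ref{prop:basic}:} (a) All objectives and constraint functions are jointly continuous, and the kernels range over compact sets. This settles classes $\cv$ and $\cf$, and it gives lower semicontinuity of $\Lambda^\cd$.

By \eqref{m1} and \eqref{m2}, $m_1$ and $m_2$ are concave in $P_{Z|UX\St}$. Both equal $\log|\mathcal X|-r>0$ for the uniform kernel. Mixing a kernel that satisfies $m_j\ge0$ with weight $\eta$ of the uniform kernel therefore gives
\begin{equation}\label{slater}
m_j\ge\eta(\log|\mathcal X|-r).
\end{equation}
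The mixed kernel stays feasible under small changes of $(P_{UX\St},r)$, which gives upper semicontinuity. Continuity of $\Delta^\cc_\alpha$ follows from \eqref{Delta}.

(b) Fix a joint law of $(U,X,\St,Z)$ and put $\gamma=I(\St;U|X,\bar U)$. Replace $(U,r)$ by $(\bar U,r-\iota)$. The term $ED_1(P_{\St|UX}\|K_X)$ decreases by $\gamma$. The conditional entropies of $Z$ do not decrease. The quantity $I(Z;X,\St|U)$ increases by at most $\iota+\gamma$, and $I(Z;X|U)$ increases by at most $\iota$. Hence $m_2$ does not decrease, and $m_1$ decreases by at most $\gamma$.

For $\alpha<1$, start from the optimizers for $U$. Since $1+\alpha/(1-\alpha)=b_\alpha$, the objective defining $\Lambda^\cc$ increases by at most $\iota+b_\alpha\gamma$. The first term of \eqref{Delta} decreases by $b_\alpha\gamma$. For $\alpha\ge1$, start from the optimal $P_{\St|\bar UX}$, use it for $U$, and take the optimal $Z$ for $U$. Then $\gamma=0$, feasibility is preserved, and the objective increases by at most $\iota$. \hfill$\square$

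\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

\hspace{1em} Every receiver posterior is a mixture of the laws $K^n_\bx$. Hence
\[
0\le D_\alpha(K^n_\bx\|p_{S^n|y})\le n\log(1/\min K),
\]
and events of vanishing probability do not affect the normalized distortions. In particular, indexing the typical set achieves rate $H(X)$ in every class.

It remains to fix $U$, $\hat x$ and $r$ with $I(X;U)\le r<H(X)$, and to achieve rate $r$ with distortions $\Delta^\cc_\alpha(U,r)$ and $Ed_o(X,\hat x(U))$. A diagonal argument in $\epsilon$ then proves the theorem. By Proposition \ref{prop:basic}(a), we may assume $r>I(X;U)$. We also assume $P_U>0$.

Bold letters denote words of length $n$, $P_{\bu\bx\bs}$ denotes a joint type, and $I(\bu;\bz)$ is empirical mutual information. All $o(n)$ terms are uniform over words. We use the standard estimates for types \cite[Ch.~2]{CK}, which hold up to polynomial factors. They give
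\begin{equation}\label{types}
\sum_\bz p^n(\bz)e^{nI(\bu;\bz)}\le(n+1)^k,\qquad \sum_\bu P_U^n(\bu)e^{nI(\bu;\bz)}\le(n+1)^k,\qquad k=|\mathcal U||\mathcal X|.
\end{equation}
For a sum $N$ of independent $[0,1]$-valued variables, we use the Chernoff bounds $P(N\le EN/2)\le e^{-EN/8}$ and $P(N\ge t)\le2^{-t}$ for $t\ge6EN$.

Let $\mathcal T$ be the set of pairs $(\bu,\bx)$ whose joint type is within $n^{-1/3}$ of $P_{UX}$ in every entry and vanishes wherever $P_{UX}$ does.

\medskip
\textbf{Step 1: A sufficient bound on the posterior.} Suppose that, with probability tending to one, the output $y$ specifies a word $\bu$ with $(\bu,\bx)\in\mathcal T$, where $\bx$ is the observation, and
\begin{equation}\label{star}
-\log p_{S^n|y}(\bs)\le n\Lambda^\cc(P_{\bu\bx\bs})+o(n)\qquad\text{for all }\bs.
\end{equation}
The reconstruction $\hat x(u_i)$ then has the required symbolic distortion. For $\alpha\notin\{1,\infty\}$, write
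\[
D_\alpha(K^n_\bx\|p_{S^n|y})=\frac1{\alpha-1}\log\sum_\bs K^n_\bx(\bs)\Big(\frac{K^n_\bx(\bs)}{p_{S^n|y}(\bs)}\Big)^{\alpha-1}.
\]
This is nonincreasing in each $p_{S^n|y}(\bs)$. Insert \eqref{star} and group the words $\bs$ by their conditional type given $(\bu,\bx)$. Each class has $K^n_\bx$-probability $\exp(-nED_1(P_{\St|UX}\|K_X)+o(n))$. By continuity, the divergence is at most $n\Delta^\cc_\alpha(U,r)+o(n)$. The same bound follows from the law of large numbers for $\alpha=1$, and by maximizing over $\bs$ for $\alpha=\infty$.

\medskip
\textbf{Step 2: Class $\cv$.} Let $Y\in\mathcal U^n$ be the output of the channel
\[
P(\bu|\bz)=(1-\epsilon_\bz)P^n_{U|X}(\bu|\bz)+n^{-k-3}P_U^n(\bu)e^{nI(\bu;\bz)},
\]
where $\epsilon_\bz$ is the total mass of the second term. By \eqref{types}, for large $n$ we have $\epsilon_\bz\le1/n$ and $P_Y(\bu)\le2P_U^n(\bu)$. Hence $(Y,X^n)\in\mathcal T$ with probability tending to one, and
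\[
p_{S^n|\bu}(\bs)\ge e^{-o(n)}\sum_\bz p^n_{S,X}(\bs,\bz)e^{nI(\bu;\bz)}.
\]
The words $\bz$ of one conditional type given $(\bu,\bx,\bs)$ contribute $\exp(-n(\ell-I(U;Z))+o(n))$. Rounding the optimal kernel to a type gives \eqref{star}.

By convexity of relative entropy,
\[
I(X^n;Y)\le ED_1(P(\cdot|X^n)\|P_U^n)\le nI(X;U)+O(1).
\]
The strong functional representation lemma \cite{LE} gives a variable $C$, independent of $X^n$, such that $Y$ is a function of $(X^n,C)$ and $H(Y|C)\le I(X^n;Y)+\log(I(X^n;Y)+1)+O(1)$. Use $C$ as common randomness. Let $W$ be the rank of $Y$ in order of decreasing conditional probability given $C$. Then $E\log W\le H(Y|C)$. Comparison with the distribution proportional to $1/w$ on $\{1,\dots,|\mathcal U|^n\}$ gives $H(W)\le E\log W+O(\log n)$. The rate is thus at most $r$ for large $n$.

\medskip
\textbf{Step 3: Class $\cf$.} Let $\mathcal G$ be the set of $\bx$ with $P^n_{U|X}(\{\bu:(\bu,\bx)\in\mathcal T\}|\bx)\ge1/2$. Then $p^n(\mathcal G)\to1$. On $\mathcal T$, the ratio $P^n_{UX}/(P^n_Up^n)$ is $e^{nI(X;U)+o(n)}$. Therefore
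\begin{align}
P^n_U\{\bu:(\bu,\bx)\in\mathcal T\}&\ge e^{-nI(X;U)-o(n)}\qquad(\bx\in\mathcal G),\label{cover}\\
p^n\{\bx:(\bu,\bx)\in\mathcal T\}&\le e^{-nI(X;U)+o(n)}\qquad(\text{all }\bu).\label{pack}
\end{align}
Draw codewords $\bu_w$, $1\le w\le\lceil e^{nr}\rceil$, independently from $P_U^n$, and set
\[
\pi(w|\bz)=n^{-k-3}\exp(-n[r-I(\bu_w;\bz)]^+).
\]
By \eqref{types}, $n^{k+3}\sum_w\pi(w|\bz)$ is a sum of independent $[0,1]$-valued variables with mean at most $2(n+1)^k$. The Chernoff bounds, \eqref{cover} and a union bound give a codebook with two properties:
\begin{itemize}
\item $\sum_w\pi(w|\bz)\le1/n$ for every $\bz$;
\item every $\bx\in\mathcal G$ has at least $e^{n(r-I(X;U))-o(n)}$ indices $w$ with $(\bu_w,\bx)\in\mathcal T$.
\end{itemize}

On observing $\bz$, the encoder sends $w$ as a \emph{decoy} with probability $\pi(w|\bz)$. With the remaining probability, it sends a uniformly chosen $w$ with $(\bu_w,\bz)\in\mathcal T$ if $\bz\in\mathcal G$, and it sends $0$ if $\bz\notin\mathcal G$. Let $Y=W$.

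For $w\ge1$ we have $P_W(w)\le e^{-nr+o(n)}$. The decoy contribution is bounded by \eqref{types}, and the other contribution by \eqref{pack} and the second property. Hence
\[
p_{S^n|w}(\bs)\ge e^{nr-o(n)}\sum_\bz p^n_{S,X}(\bs,\bz)\pi(w|\bz).
\]
One conditional type of $\bz$ contributes $\exp(-n(\ell-\min(r,I(U;Z)))+o(n))$ to the right side. This gives \eqref{star}.

\medskip
\textbf{Step 4: Class $\cd$.} Run the encoder of Step 3 once for each $\bz$, independently, and let $f(\bz)$ be the result. For $\mathcal B\subset\mathcal X^n$, let $N_w(\mathcal B)$ count the words of $\mathcal B$ that were sent to $w$ as decoys. If $\mathcal B$ is a conditional type class given $(\bu_w,\bx,\bs)$, then $EN_w(\mathcal B)$ is $e^{nm_1}$ up to a polynomial factor. If it is a conditional type class given $(\bu_w,\bx)$, the same holds with $m_2$. There are only exponentially many such pairs $(w,\mathcal B)$. With probability tending to one, all of them satisfy
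\begin{equation}\label{count}
\tfrac12EN_w(\mathcal B)-n^2\le N_w(\mathcal B)\le6EN_w(\mathcal B)+n^2.
\end{equation}

Let $P_f(w)=p^n(f^{-1}(w))$. Given the outcome $f(\bx)=w$ at a word $\bx\in\mathcal G$, the mean of $P_f(w)$ is at most $P_W(w)+p^n(\bx)$. This is at most $e^{-nr+o(n)}$, because $r<H(X)$. By Markov's inequality, we can fix an $f$ satisfying \eqref{count} such that, with source probability tending to one, $w=f(\bx)$ satisfies $(\bu_w,\bx)\in\mathcal T$ and $P_f(w)\le e^{-nr+o(n)}$. For such $\bx$, every $\bs$, and every conditional type class $\mathcal B$ given $(\bu_w,\bx,\bs)$,
\begin{equation}\label{detpost}
p_{S^n|w}(\bs)\ge N_w(\mathcal B)\exp\big(nr+nE\log p_{S,X}(\St,Z)-o(n)\big).
\end{equation}

Let $\alpha\ge1$. For each $\bs$, take the optimal kernel in $\Lambda^\cd(P_{\bu_w\bx\bs})$, mix it with weight $n^{-1/2}$ of the uniform kernel, and round to a type. Rounding changes entropies by $O(n^{-1}\log n)$. By \eqref{slater}, $nm_1$ is at least a positive constant times $\sqrt n$. Then \eqref{count}, \eqref{detpost} and \eqref{lm} give \eqref{star}.

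Let $\alpha<1$. Take the optimal pair of kernels in \eqref{Delta} for the law $P_{\bu_w\bx}$. Mix the kernel of $Z$ and round in the same way, so that $nm_2$ is at least a positive constant times $\sqrt n$. Let $N(\bs)$ count the decoys for $w$ that complete $(\bu_w,\bx,\bs)$ to the resulting joint type. Counting pairs $(\bs,\bz)$ by first choosing $\bz$, and using \eqref{count}, we get
\[
\sum_\bs N(\bs)\ge e^{n(m_2+H(\St|U,X,Z))-o(n)}=e^{n(m_1+H(\St|U,X))-o(n)},\qquad \max_\bs N(\bs)\le e^{n[m_1]^++o(n)}.
\]
It follows that
\[
\sum_\bs N(\bs)^{1-\alpha}\ge\exp\big(n(H(\St|U,X)+m_1-\alpha[m_1]^+)-o(n)\big).
\]
Insert this and \eqref{detpost} into the definition of $D_\alpha$. Up to $o(1)$, the normalized divergence is at most
\[
b_\alpha ED_1(P_{\St|UX}\|K_X)+E\log K(\St|X)+E[-\log p_{S,X}(\St,Z)]-r-m_1+\frac\alpha{1-\alpha}[-m_1]^+.
\]
By \eqref{lm} and continuity, this is $\Delta^\cd_\alpha(U,r)+o(1)$. None of the three constructions depends on $\alpha$, so each serves all orders in $\mathcal A$. \hfill$\square$

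\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\hspace{1em} Let $P(y|\bx)$ be the channel induced by the code, let $P(y)$ be its output law, and put $Q_y=p_{S^n|y}$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define
\[
U_i=(Y,X^{i-1}),\qquad U=(J,U_J),\qquad X=X_J,\qquad \hat x(U)=\hat X_J.
\]
The symbolic distortion is as claimed, and
\[
nI(X;U)=I(X^n;Y)\le I(X^n;W|C_2)\le H(W).
\]
Take $r=R_n$ in classes $\cv$ and $\cf$, and $r=H(Y)/n$ in class $\cd$. In each case $I(X;U)\le r\le R_n$.

\medskip
\textbf{Step 1: An arbitrary law for the meaning.} Draw $\St^n$ from any kernel given $(X^n,Y)$. Put $\St=\St_J$ and
\[
\Gamma=\sum_{i=1}^nI(\St^{i-1};X_i,\St_i|U_i)\ge0.
\]
The chain rule gives
\[
H(\St^n|X^n,Y)=\sum_i\big[H(X_i,\St_i|U_i,\St^{i-1})-H(X_i|U_i)\big]=nH(\St|U,X)-\Gamma.
\]
Therefore
\begin{equation}\label{KLsplit}
ED_1(P_{\St^n|X^nY}\|K^n_{X^n})=nED_1(P_{\St|UX}\|K_X)+\Gamma.
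\end{equation}

\medskip
\textbf{Step 2: A second source word.} Given $(X^n,Y,\St^n)=(\bx,y,\bs)$, draw $Z^n$ from the distribution
\[
\bz\longmapsto\frac{p^n_{S,X}(\bs,\bz)P(y|\bz)}{P(y)Q_y(\bs)},
\]
and put $Z=Z_J$. Taking the expected logarithm of this probability gives
\begin{equation}\label{bayes}
E[-\log Q_Y(\St^n)]=nE[-\log p_{S,X}(\St,Z)]-H_n-B,
\end{equation}
where
\[
H_n=H(Z^n|Y,X^n,\St^n),\qquad B=E\log\frac{P(Y|Z^n)}{P(Y)}.
\]
Here $P(y|\bz)$ still denotes the channel of the code. Since $Y$ keeps its original law, nonnegativity of relative entropy gives $B\le I(Y;Z^n)$.

In class $\cf$, we have $P(y|\bz)\le\sum_wP(g(w,C_2)=y)$. Jensen's inequality then gives
\[
B\le\log\sum_y\max_\bz P(y|\bz)\le\log|\mathcal W|=nr.
\]
In class $\cd$, $P(Y|Z^n)=1$ almost surely, so $B=H(Y)=nr$.

\medskip
\textbf{Step 3: Single-letter bounds.} Dropping conditions gives $H_n\le nH(Z|U,X,\St)$. Next,
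\begin{align*}
I(Z^n;X^n,\St^n|Y)&=\sum_iI(Z^n;X_i,\St_i|U_i,\St^{i-1})\\
&=\sum_iI(Z^n,\St^{i-1};X_i,\St_i|U_i)-\Gamma\ \ge\ nI(Z;X,\St|U)-\Gamma.
\end{align*}
Since $H(Z^n)\le nH(Z)$, every class satisfies
\begin{equation}\label{allclass}
H_n+B\le H(Z^n)-I(Z^n;X^n,\St^n|Y)\le n[H(Z|U,X,\St)+I(U;Z)]+\Gamma.
\end{equation}
In classes $\cf$ and $\cd$ we also have $H_n+B\le n[H(Z|U,X,\St)+r]$. Together with \eqref{allclass}, this gives
\begin{equation}\label{fixed}
H_n+B\le n(r+m_1)+\Gamma.
\end{equation}

Class $\cd$ satisfies two more bounds. Since $B=nr$ and $H_n\ge0$, \eqref{fixed} gives $n[-m_1]^+\le\Gamma$. Also,
\[
nr\le I(Y;Z^n)\le H(Z^n)-\sum_iI(Z^n;X_i|U_i)\le n[H(Z)-I(Z;X|U)],
\]
so $m_2\ge0$ by \eqref{m2}.

Insert these bounds into \eqref{bayes}, and use $P_{Z|UX\St}$ as a candidate in the definition of $\Lambda^\cc$. In all three classes we obtain
\begin{equation}\label{key}
E[-\log Q_Y(\St^n)]\ge\begin{cases}n\Lambda^\cc(P_{UX\St})-b_\alpha\Gamma,&\alpha<1,\\ n\Lambda^\cc(P_{UX\St}),&\alpha\ge1\text{ and }\Gamma=0.\end{cases}
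\end{equation}
The first case uses $1+\alpha/(1-\alpha)=b_\alpha$.

\medskip
\textbf{Step 4: Choice of the law.} For $\alpha<1$, let $P_{\St^n|X^nY}$ be the minimizer in \eqref{var} for the pair $(K^n_{X^n},Q_Y)$. By \eqref{KLsplit} and \eqref{key}, the terms containing $\Gamma$ cancel, and
\begin{equation}\label{final}
\frac1nED_\alpha(K^n_{X^n}\|Q_Y)\ge b_\alpha ED_1(P_{\St|UX}\|K_X)+E\log K(\St|X)+\Lambda^\cc(P_{UX\St}).
\end{equation}
The right side is at least $\Delta^\cc_\alpha(U,r)$.

For $\alpha\ge1$, let $V$ be the optimal kernel in \eqref{Delta}. Given $(X^n,Y)$, draw the letters $\St_i$ independently from $V(\cdot|(i,U_i),X_i)$. Then $\St^{i-1}$ is generated from $U_i$ and independent randomness, so $\Gamma=0$. Now \eqref{var}, \eqref{KLsplit} and \eqref{key} again give \eqref{final}, and its right side equals $\Delta^\cc_\alpha(U,r)$.

The triple $(U,\hat x,r)$ does not depend on $\alpha$. This proves the first assertion. Apply it along a sequence of codes whose upper limiting rate is below $H(X)$. Since $R^*_\cc\le H(X)$ in any case, we get $R^O_\cc\ge R^*_\cc$. Theorem \ref{thm:ach} gives equality. \hfill$\square$

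\section{Proof of Theorem \ref{thm:dual}}\label{app:dual}

\hspace{1em} Put $\ell_\theta=\ell-\theta I(U;Z)$. The objective of $\Lambda^\cv$ is $\ell_1$, and that of $\Lambda^\cf$ is $\max_{0\le\theta\le1}\{\ell_\theta-(1-\theta)r\}$. We have $I(U;Z)=\sup_\kappa E\log(\kappa(U|Z)/P_U(U))$. Minimizing first over the kernel of $Z$ for fixed $\kappa$ gives
\begin{equation}\label{gibbs}
\min_{P_{Z|UX\St}}\ell_\theta=\inf_\kappa E[-\log Q^{\theta,\kappa}_U(\St)].
\end{equation}

Let $\alpha\ge1$. Up to a linear term, $\ell_\theta$ equals
\[
-(1-\theta)H(Z|U,X,\St)-\theta H(Z)+\theta I(Z;X,\St|U),
\]
which is convex in $P_{Z|UX\St}$. The minimax theorem moves the maximum over $\theta$ outside the minimum over this kernel. After \eqref{gibbs} is inserted, the objective in \eqref{Delta} is concave in $P_{\St|UX}$ and convex in $\kappa$. A second application of the minimax theorem, followed by \eqref{var}, gives both formulas.

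Let $\alpha<1$. Up to a linear term, $b_\alpha ED_1(P_{\St|UX}\|K_X)+\ell_\theta$ equals
\[
-(b_\alpha-1)H(\St|U,X)-(1-\theta)H(\St,Z|U,X)+\theta\big[I(Z;X|U)-H(\St|U,X,Z)-H(Z)\big].
\]
Every term is convex in the joint kernel $P_{\St Z|UX}$. The maximum over $\theta$ can therefore be moved outside the joint minimum. Then \eqref{gibbs} and \eqref{var} give both formulas. \hfill$\square$

\section{Proofs of Theorems \ref{thm:inf} and \ref{thm:bin}}\label{app:bin}

\hspace{1em} Let $U^*$ be the output of a binary symmetric channel with input $X$ and crossover probability $\delta$, so that $I(X;U^*)=R$. The function $\varphi_\alpha$ is convex, decreasing on $(0,q]$, and increasing on $[\bar q,1)$. Its minimum is thus attained at a point of the form $\delta'*q$. Let $\kappa$ approach the symmetric channel with crossover probability $\delta'$. Theorem \ref{thm:dual} and \eqref{aug} give
\begin{equation}\label{vstar}
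\Delta^\cv_\alpha(U^*,R)=\min_\tau\varphi_\alpha(\tau).
\end{equation}

\medskip
\textbf{Proof of Theorem \ref{thm:inf}:} On $[q,\bar q]$ we have $\varphi_\infty(\tau)=\log\bar q-\bar\delta\log\bar\tau-\delta\log\tau$. Its minimizer is $\max(\delta,q)$, and its minimum is the stated value of $D^\cv_\infty$. Write this value as $\psi(h(\delta))$. The slope of $\psi$ is $\log(\bar q/q)/\log(\bar\delta/\delta)$ for $\delta<q$ and one for $\delta>q$. Thus $\psi$ is increasing and convex. For any $U$ with $I(X;U)\le r$, \eqref{aug} and Jensen's inequality give
\[
\Delta^\cv_\infty(U,r)\ge\psi(H(X|U))\ge\psi(\log2-r).
\]
With \eqref{vstar} and Theorem \ref{thm:conv}, this settles class $\cv$.

For the other two classes, let $\nu$ be the law of a pair of bits $(A,A')$ with probabilities $(\bar\delta-t,t,t,\delta-t)$. Both marginals are Bernoulli$(\delta)$, and the claimed value is
\[
D^*=I(A;A')+P(A\ne A')\log(\bar q/q)=D_1(\nu\|p_{S,X})+\log(2\bar q)-2R.
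\]
For the upper bound, take $U=U^*$ and $r=R$. Given any $P_{\St|UX}$, let $Z$ be conditionally independent of $\St$ given $(U,X)$, with $(X\oplus U,Z\oplus U)\sim\nu$ independent of $U$. Then $I(U;Z)=R$ and $m_1\ge0$. The objective in \eqref{Delta} is at most
\[
E\log\frac{K(\St|X)}{K(\St|Z)}+h(\delta)-H(Z|U,X)\le D^*.
\]
Hence $D^\cf_\infty\le D^\cd_\infty\le D^*$.

The lower bound uses a two-point inequality of the kind that underlies sharp small-set expansion \cite{KiS,YAC}. View $K$ as an operator on functions of a uniform bit. For $1/2<\theta<1$, let
\[
M_\theta=\sup_{f,g\ge0}\frac{\langle f,Kg\rangle}{\|f\|_{1/\theta}\|g\|_{1/\theta}}.
\]
Take any $U$ with $I(X;U)\le r$ and any $\kappa$. Put $\mu_u(x)=2P_{X|U}(x|u)$ and $k_u(x)=\kappa(u|x)/P_U(u)$. Then $Q_u^{\theta,\kappa}=\frac12Kk_u^\theta$, $\|\mu_u\|_1=1$, and $E\|k_U\|_1=1$. Jensen's inequality gives
\[
E\log\big[\mu_U(X)^{\theta-1}(Kk_U^\theta)(X)\big]\le E\log\langle\mu_U^\theta,Kk_U^\theta\rangle\le\log M_\theta+\theta E\log\|k_U\|_1\le\log M_\theta.
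\]
Now use $E\log\mu_U(X)\le r$ and $D_\infty(K_x\|Q)\ge\log(\bar q/Q(x))$. Theorem \ref{thm:dual} gives
\begin{equation}\label{lowinf}
\Delta^\cf_\infty(U,r)\ge\log(2\bar q)-\log M_\theta-2(1-\theta)r.
\end{equation}

Since $K$ is positive semidefinite, we may take $f=g=(1+v,1-v)$ with $0\le v\le1$ in $M_\theta$. The ratio becomes
\[
\frac{1+(1-2q)v^2}{\big(\sum_{j\ge0}\binom{1/\theta}{2j}v^{2j}\big)^{2\theta}}.
\]
The binomial coefficients are nonnegative and $2\theta>1$. The ratio is thus a positive affine function of $v^2$ divided by a positive convex function of $v^2$. Every interior critical point is therefore a global maximum.

Choose $v\in(0,1)$ so that $\mu=f\cdot Kf/\langle f,Kf\rangle$ equals $(2\bar\delta,2\delta)$. Since $1<Kf(0)/Kf(1)<f(0)/f(1)$, there is a $\theta\in(1/2,1)$ with $f\propto\mu^\theta$. Then $Kf\propto f^{1/\theta-1}$, which is the condition for a critical point. Hence $M_\theta=\langle\mu^\theta,K\mu^\theta\rangle$.

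The law $p_{S,X}(a,a')\mu(a)^\theta\mu(a')^\theta/M_\theta$ has Bernoulli$(\delta)$ marginals and odds ratio $(\bar q/q)^2$, so it is $\nu$. Therefore $D_1(\nu\|p_{S,X})=2\theta R-\log M_\theta$. At $r=R$, the right side of \eqref{lowinf} is $D^*$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{thm:bin}:} We first show that $D^\cc_\alpha=\Delta^\cc_\alpha(U^*,R)$. Theorem \ref{thm:ach} gives one inequality. For the other, suppose that $I(X;U)\le r\le R+\epsilon$ and $P(X\ne\hat x(U))\le\delta+\epsilon$, and merge $U$ into $\bar U=\hat x(U)$. For small $\epsilon$,
\[
h(\delta)-\epsilon\le H(X|U)\le H(X|\bar U)\le H(X\oplus\bar U)\le h(\delta+\epsilon).
\]
As $\epsilon\to0$, it follows that $\iota\to0$, $r\to R$, and $P_{\bar UX}\to P_{U^*X}$. Theorem \ref{thm:conv} and Proposition \ref{prop:basic} give the claim. From now on, $U=U^*$ and $r=R$.

(a) Let $Q^\tau_u$ be the law that gives probability $\tau$ to $s\ne u$. Let $V_\tau$ be the optimizer in \eqref{var} for $(K_x,Q_u^\tau)$, and let $\sigma(\tau)=P(\St\ne U)$ under $V_\tau$. For finite $\alpha$, $V_\tau\propto K_x^\alpha(Q_u^\tau)^{1-\alpha}$, and differentiation gives
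\[
\varphi_\alpha'(\tau)=\frac{\tau-\sigma(\tau)}{\tau\bar\tau}.
\]
The function $\varphi_\alpha$ is convex, analytic and nonconstant, so its minimizer is unique. Since $\sigma(q)>q$ and $\sigma(1/2)<1/2$, we have $\tau_\alpha\in(q,1/2)$ and $\sigma(\tau_\alpha)=\tau_\alpha$.

Put $a=\logit\tau_0-\logit q$ and $b=\logit\bar q-\logit\tau_0$, so that $0<a<b$. After positive denominators are cleared, $\sigma(\tau_0)-\tau_0$ has the sign of
\[
F(\alpha)=(1-2\delta)\bar q\,e^{-\alpha a}-\bar\tau_0+\tau_0e^{\alpha(b-a)}-(1-2\delta)q\,e^{\alpha b}.
\]
Substitution shows that $F(0)=F(1/2)=F(1)=0$. A nonzero sum of four distinct real exponentials has at most three real zeros, counted with multiplicity. Also, $F(\alpha)\to-\infty$ as $\alpha\to\infty$. Hence $\sigma(\tau_0)>\tau_0$ and $\tau_\alpha>\tau_0$ for $1/2<\alpha<1$. Both inequalities are reversed for $0<\alpha<1/2$ and for $1<\alpha<\infty$. They are also reversed for $\alpha=\infty$, where $\sigma(\tau_0)=\delta$ and $\tau_\infty=\max(\delta,q)$. Together with \eqref{vstar}, this proves (a).

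(b) By the convexity shown in Appendix \ref{app:dual}, the minimizations below may be restricted to laws that are invariant under flipping all the bits. Write $\sigma=P(\St\ne U)$ and $\delta'=P(Z\ne U)$. We claim that, for a symmetric $P_{UX\St}$,
\begin{equation}\label{strict}
\sigma<\tau_0\quad\Longrightarrow\quad\Lambda^\cf>E[-\log Q_U^{\tau_0}(\St)]=h(\sigma)+d_1(\sigma\|\tau_0).
\end{equation}
Take a symmetric minimizing kernel for $Z$. If $\delta'>\delta$, then \eqref{Xi} and data processing give $\Lambda^\cf\ge h(\sigma)+d_1(\sigma\|\delta'*q)$. This proves the claim, because $\sigma<\tau_0<\delta'*q$.

If $\delta'\le\delta$, then $E[-\log P_{X|U}(Z|U)]\le h(\delta)$, and so
\[
\Lambda^\cf\ge\ell-R\ge E\big[-\log\big(P_{X|U}(Z|U)K(\St|Z)\big)\big]-H(Z|U,X,\St)\ge E[-\log Q^{\tau_0}_U(\St)].
\]
Equality would require both $\delta'=\delta$ and $P_{Z|UX\St}(z|u,x,s)\propto P_{X|U}(z|u)K(s|z)$. For that kernel, $\delta'$ is strictly increasing in $\sigma$ and equals $\delta$ at $\sigma=\tau_0$. Equality is thus impossible, and \eqref{strict} follows.

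For $\alpha>1$, use $V_{\tau_0}$ in \eqref{Delta}. Since $\sigma(\tau_0)<\tau_0$, \eqref{strict} gives $\Delta^\cf_\alpha>\varphi_\alpha(\tau_0)$.

For $\alpha<1/2$, take a symmetric minimizer in \eqref{Delta}. If $\sigma<\tau_0$, then \eqref{strict} and \eqref{var} give the same conclusion. If $\sigma\ge\tau_0$, then \eqref{Xi} gives $\Lambda^\cf\ge E[-\log Q^\sigma_U(\St)]$. Hence $\Delta^\cf_\alpha\ge\varphi_\alpha(\sigma)\ge\varphi_\alpha(\tau_0)$. Equality throughout would force $\sigma=\tau_0$ and $P_{\St|UX}=V_{\tau_0}$, contradicting $\sigma(\tau_0)<\tau_0$.

(c) Here $\tau_\alpha=\delta'*q$ with $\delta\le\delta'<1/2$. Take $P_{\St|UX}=V_{\tau_\alpha}$. Draw $Z$ from $(U,\St)$ so that $U\to Z\to\St$ is a chain of symmetric channels with crossover probabilities $\delta'$ and $q$. Then $\Xi=0$ and $I(U;Z)\le R$, so $\Delta^\cf_\alpha\le\varphi_\alpha(\tau_\alpha)$. Since $\Lambda^\cf\ge\Lambda^\cv$, we get $D^\cf_\alpha=D^\cv_\alpha$.

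Consider any law with $\Xi=0$ and $P_{\St|U}=Q^{\tau_\alpha}$. The second entry in \eqref{m1} is then
\begin{equation}\label{entry}
\log2-I(Z;\St|U)-R=h(\delta)+h(q)-h(\tau_\alpha).
\end{equation}
If this is nonnegative, the law just constructed has $m_2\ge m_1\ge0$, and so $D^\cd_\alpha=D^\cf_\alpha$.

Conversely, take a minimizer for $\Delta^\cd_\alpha$ and put $\sigma_u=P(\St\ne u|U=u)$. By \eqref{Xi} and \eqref{var},
\[
\Delta^\cd_\alpha\ge\tfrac12\varphi_\alpha(\sigma_0)+\tfrac12\varphi_\alpha(\sigma_1)+\Xi+\frac\alpha{1-\alpha}[-m_1]^+.
\]
If $\Delta^\cd_\alpha=\varphi_\alpha(\tau_\alpha)$, then $\sigma_0=\sigma_1=\tau_\alpha$, $\Xi=0$ and $m_1\ge0$. Hence \eqref{entry} is nonnegative. This proves the equivalence.

Finally, fix $\delta$ and $\alpha\in(1/2,1)$, and let $q\to0$. Uniformly for $\tau\in[\delta,1/2]$,
\[
\sigma(\tau)=\delta+q^\alpha\big[\bar\delta(\tau/\bar\tau)^{1-\alpha}-\delta(\bar\tau/\tau)^{1-\alpha}\big]+o(q^\alpha).
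\]
The equation $\tau_\alpha=\sigma(\tau_\alpha)$ then gives
\[
\tau_\alpha=\delta+\big(\bar\delta^{\alpha}\delta^{1-\alpha}-\delta^\alpha\bar\delta^{1-\alpha}\big)q^\alpha+o(q^\alpha).
\]
The coefficient is positive because $\alpha>1/2$, and $h(q)=o(q^\alpha)$ because $\alpha<1$. Thus $h(\tau_\alpha)>h(\delta)+h(q)$ for all sufficiently small $q$. \hfill$\square$

\end{appendices}

\end{document}
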